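# A Single Varying Coefficient in High Dimensions: The Computational Cost of Functional Random Effects

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately one coefficient function can be estimated in a sparse varying coefficient model when the covariances of the covariates and of the functional random effects are unknown. With $n$ individuals, $m$ random sampling times each, smoothness $\alpha$ and $\rho=s\log(p)/n$, the minimax integrated squared error is $n^{-1}+(nm)^{-2\alpha/(2\alpha+1)}+\rho^2$. For polynomial-time estimators and $m\ge2$ there is one more term, $\max_d\min\{\rho^2\sqrt d/m,\ d^{-2\alpha},\ \rho\lambda_d\}$, where $\lambda_d$ is the $d$th eigenvalue of the random effects. We attain this rate up to logarithms without knowing the eigenvalues, and prove that its exponent is optimal under a bipartite planted clique conjecture. Thus infinite-dimensional random effects create a computational barrier that finite-dimensional ones do not.

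## 1 Introduction

Suppose that each of $n$ individuals is measured at $m$ random times $t_{ij}\in(0,1)$, with responses

$$y_{ij}=x_i^\top\beta(t_{ij})+\xi_i(t_{ij})+\varepsilon_{ij}.\tag{1}$$

The covariates $x_i\in\mathbb R^p$ do not change over time. At most $s$ coordinates of $\beta(\cdot)$ are nonzero, and each has smoothness $\alpha$. The centered process $\xi_i(\cdot)$ is the functional random effect, and $\varepsilon_{ij}$ is measurement error. This is the model of Law and Ritov (2021, Sections 3 and 5).

Often one coordinate, say $\beta_1(\cdot)$, is the object of study and the others are adjustments. Its optimal squared error is known in two special cases.

1. If $p=1$ and $x_i=1$, then $\beta_1$ is a mean function. Cai and Yuan (2011) obtain
$$r_0=n^{-1}+(nm)^{-2\alpha/(2\alpha+1)},$$
which we call the oracle rate.

2. If $\beta$ and $\xi_i$ are constant in time, then $\beta_1$ is one coefficient of a sparse linear model. With unknown design covariance and $p\ge s^{2+\delta}$, the rate is $n^{-1}+\rho^2$, where $\rho=s\log(p)/n$ (Ren et al., 2015; Cai and Guo, 2017).

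In both cases an efficient algorithm is optimal.

For the general model, Klopp and Pensky (2015) study the whole vector $\beta$ when $m=1$. For a single coordinate, Law and Ritov (2021) form one linear model per Fourier frequency and debias each separately, assuming $s=o(\sqrt n/\log p)$. Similar conditions occur in grouped inference (Mitra and Zhang, 2016). In multi-task regression, Bellec and Romon (2021) allow larger $s$ when the covariance of $x_i$ is known or has a sparse inverse. To our knowledge, the optimal rate for $\beta_1(\cdot)$ without such structure was not known.

Let $\lambda_1\ge\lambda_2\ge\cdots$ bound the eigenvalues of the covariance operator of $\xi_i$, and put

$$G(\lambda)=\begin{cases}\max_{d\ge1}\min\{\rho^2\sqrt d/m,\ d^{-2\alpha},\ \rho\lambda_d\},& m\ge2,\\[2pt] \max_{d\ge1}\min\{\rho^2\sqrt d,\ d^{-2\alpha}\},& m=1.\end{cases}\tag{2}$$

We prove three results:

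- (i) The minimax rate is $r_0+\rho^2$. In particular, for bounded $m$ the oracle rate remains attainable at sparsities polynomially larger than $\sqrt n$.
- (ii) A single polynomial-time estimator attains $r_0+\rho^2+G(\lambda)$, up to logarithms, for every $\lambda$ simultaneously.
- (iii) Under a planted clique conjecture, no polynomial-time estimator improves on this by a power of $n$, whatever the decay of $\lambda$.

The mechanism is as follows. Debiasing leaves a large error only when many weak nuisance coefficients share a shape in time. That shape is also a principal component of the residual curves, and once it is found, a single lasso fits it. Random effects with $d$ comparable eigenvalues can conceal it among $d$ directions, and finding it then becomes a planted clique problem. With one measurement per individual the residual covariance cannot be observed, so no concealment is needed.

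Several tools are borrowed. Debiasing is due to Zhang and Zhang (2014), van de Geer et al. (2014) and Javanmard and Montanari (2014); our weights modify those of the last paper. Products of distinct measurements are the standard device for covariance estimation (Yao et al., 2005). Rows of a matrix serve as trial directions for its norm in Guth et al. (2023) and Hopkins and Tiegel (2026). Our reduction follows the approach of Berthet and Rigollet (2013), with Gaussianization from Ma and Wu (2015) and rotations from Brennan and Bresler (2019, 2020). Related barriers are known for sparse matrix estimation in Schatten norms (Ma and Wu, 2015) and for linear functionals with general loadings (Xie and Huang, 2026).

The main new ingredients are the spectral halving procedure of Section 3 and a reduction that conceals the signal in the random effects while keeping the covariates independent of the sampling times.

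### 1.1 Organization of the Paper

Sections 2, 3 and 4 treat (i), (ii) and (iii) in turn. The Supplement, which follows the references, contains all proofs.

### 1.2 Notation and Definitions

We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\|\cdot\|_{\psi_2}$ and $\|\cdot\|_{\psi_1}$ for the sub-Gaussian and sub-exponential norms. The design matrix is $X$. A subscript $J\subseteq\{1,\dots,p\}$ selects columns of $X$ and rows of any other matrix. The $k$th largest eigenvalue of $A$ is $\lambda_k(A)$.

Let $(\phi_k)_{k\ge1}$ be the orthonormal trigonometric basis, with $\phi_1=1$. Define
$$\|f\|_\alpha^2=\sum_kk^{2\alpha}\langle f,\phi_k\rangle^2,\qquad \mathrm{ISE}(\hat\beta_1)=\int_0^1(\hat\beta_1-\beta_1)^2.$$

The quantities $m,p,s,\lambda$ may depend on $n$. The constants $\alpha>1$, $\kappa\ge4$ and $\delta\in(0,1/2)$ are fixed, and $c,C$ denote positive constants depending only on them. Inequalities are asserted for large $n$, and $O_P$ statements are uniform over the stated class. Running time counts operations on real numbers and random draws; see Ma and Wu (2015) for a treatment of finite precision.

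## 2 Estimation with No Computational Constraints

Let $K$ be the largest power of two with $K^{-2\alpha}\ge r_0+\rho^2$. Keeping $K$ fixed, we make two adjustments before constructing any estimator. If $m>K$, we retain only $K$ measurements per individual. If $s\log p<K$, we raise $s$ to $\lceil K/\log p\rceil$. Section S1 checks that neither changes the stated rates.

Put $\phi=(\phi_k)_{k<K}$. Following Law and Ritov (2021), project each individual onto these frequencies:

$$\omega_i=\frac1m\sum_{j=1}^my_{ij}\phi(t_{ij})=B^\top x_i+\zeta_i,\qquad\text{that is,}\qquad\Omega=XB+Z.$$

Here $B_{lk}=\langle\beta_l,\phi_k\rangle$ and $\mathbb E(\zeta_i\mid x_i)=0$. Our target is the first row $B^\top e_1$.

For a sufficiently large constant $C_0$, let $w\in\mathbb R^n$ solve the convex program

$$\text{minimize }\sum_iw_i^4\quad\text{subject to}\quad|X^\top w-e_1|_\infty\le C_0\sqrt{\log(p)/n},\tag{3}$$

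and write $\gamma=X^\top w-e_1$. Any pilot estimate $\hat B$ yields a debiased vector $\hat b=\hat B^\top e_1+(\Omega-X\hat B)^\top w$, which satisfies

$$\hat b-B^\top e_1=Z^\top w+(B-\hat B)^\top\gamma.\tag{4}$$

If $\hat B$ has $O(s)$ nonzero rows, the last term has squared length at most $C\rho\|B-\hat B\|^2$. The pilot should therefore be accurate in operator norm. We let $\hat B$ minimize
$$\max_{|J|\le2s}\|X_J^\top(\Omega-XB')\|$$
over all $B'$ with at most $s$ nonzero rows, and set $\hat\beta_1^{\rm ex}=\hat b^\top\phi$. This estimator uses exhaustive search.

### 2.1 Assumptions

**(A1)** The $x_i$, $\xi_i$, $t_{ij}$ and $\varepsilon_{ij}$ are mutually independent and identically distributed within each family. The $t_{ij}$ are uniform on $(0,1)$.

**(A2)** $\Sigma=\mathbb Ex_ix_i^\top\succeq\kappa^{-1}I$, and $\|h^\top x_i\|_{\psi_2}\le\kappa|h|$ for all $h$.

**(A3)** The set $S=\{l:\beta_l\ne0\}$ has at most $s$ elements, $\max_l\|\beta_l\|_\alpha\le\kappa$, and $\sup_t|\beta(t)|\le\kappa$.

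**(A4)** The process $\xi_i$ is jointly measurable. For every $t$, both $\xi_i(t)$ and $\varepsilon_{ij}$ are centered with $\psi_2$ norm at most $\kappa$.

**(A5)** $s\ge2$, $p\ge n$ and $\rho\le n^{-\delta}$.

Let $\mathcal P$ be the class of distributions satisfying (A1)–(A4). The covariance operator $\Gamma$ of $\xi_i$ has trace at most $\kappa^2$. Call a nonincreasing sequence $\lambda\ge0$ *admissible* if $\lambda_1\ge1$ and $\sum_k\lambda_k\le\kappa^2$. Let $\mathcal P(\lambda)$ be the subclass in which $\lambda_k(\Gamma)\le\lambda_k$ for all $k$.

**Remark.** We assume neither sparsity of $\Sigma^{-1}$ nor smoothness of $\xi_i$, and the eigenfunctions of $\Gamma$ are unknown. The last part of (A3) bounds the total signal. The condition $\lambda_1\ge1$ permits a random intercept of unit variance.

### 2.2 Main Results

**Theorem 1.** *Assume (A5).*

1. *Over $\mathcal P$, we have $\mathrm{ISE}(\hat\beta_1^{\rm ex})=O_P(r_0+\rho^2)$.*
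2. *If $p\ge s^{2+\delta}$, then for every admissible $\lambda$ and every estimator,*
$$\sup_{P\in\mathcal P(\lambda)}P\{\mathrm{ISE}(\hat\beta_1)\ge c(r_0+\rho^2)\}\ge1/4.$$

Statistically, then, arbitrary functional random effects cost no more than a random intercept.

## 3 Estimation in Polynomial Time

We also write $\Gamma$ for the matrix of the covariance operator in the frequencies under consideration. Set $N=\Gamma+m^{-1}I$ and $|v|_N^2=v^\top Nv$. The unknown number $|v|_N$ is the noise level of the response $\Omega v$. Our estimator uses three subroutines.

**Lasso in one direction.** Given $v$ and a known bound $\sigma\ge|v|_N$, put $\eta=C_0\sigma\sqrt\rho$ and

$$\hat a(v)\in\arg\min_{a\in\mathbb R^p}\ \frac1{2n}|\Omega v-Xa|^2+\frac{2\eta}{\sqrt s}|a|_1.$$

Lemma S4 provides a constant $C_1$ with $|\hat a(v)-Bv|\le C_1\eta$.

**Fit on a subspace.** Let $Q$ have orthonormal columns, and let $\sigma^2\ge\|Q^\top NQ\|$ be known. For a finite set $\mathcal V$ of unit vectors in the range of $Q$, use linear programming to find $\pi\in[0,1]^p$ with

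$$\sum_l\pi_l\le s,\qquad\sum_l(1-\pi_l)\,\hat a_l(v)^2\le C_1^2\eta^2\quad\text{for all }v\in\mathcal V.\tag{5}$$

Define $\mathrm{Sel}(\mathcal V)=\{l:\pi_l\ge1/2\}$. We select twice. First, let $S_1$ be $\mathrm{Sel}$ applied to the columns of $Q$, and let $\Pi$ be the projection onto the range of $X_{S_1}$. Second, let $R_l^\top$ be the rows of
$$R=n^{-1}X^\top(I-\Pi)\Omega Q,$$
and put $S_2=\mathrm{Sel}(\{QR_l/|R_l|:R_l\ne0\})$. The output $\hat B_Q$ is the least squares coefficient matrix of $\Omega Q$ on $X_{S_1\cup S_2}$, extended by zero rows.

**Residual covariance.** Suppose $m\ge2$. At the cost of a constant in the rates, assume that $n$ further individuals are held out and divided equally into $\lceil C\log n\rceil$ folds. For each of them, compute versions $\omega_i'$ and $\omega_i''$ of $\omega_i$ from two disjoint sets of $\lfloor m/2\rfloor$ measurements. Given a matrix $F$ and an estimate $D$ of $BF$, let $\hat A(F,D)$ be the symmetric part of the average of

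$$(F^\top\omega_i'-D^\top x_i)(F^\top\omega_i''-D^\top x_i)^\top$$

over one fold.

**The estimator.** Treat each block of frequencies $\{d,\dots,2d-1\}$, for $d=1,2,4,\dots,K/2$, separately, restricting all matrices to that block. Within a block, each call to $\hat A$ uses a new fold.

1. *Learn the noise levels.* Start from $W=(\kappa^2+1)I$ and repeat the following $\lceil\log_2((\kappa^2+1)m)\rceil$ times. Form $D$ by running the lasso with $\sigma=1$ on each column of $W^{-1/2}$, and update
$$W\leftarrow W^{1/2}\hat A(W^{-1/2},D)W^{1/2}+m^{-1}I+W/4.$$

2. *Fit the noisiest directions.* For each of the leading $\min(m,d)$ unit eigenvectors $v_k$ of $W$, set $\hat Bv_k=\hat a(v_k)$, using $\sigma^2=\lambda_k(W)$. Let $V$ be their orthogonal complement.

3. *Halve.* While $q=\dim V\ge1$, take an orthonormal basis $Q$ of $V$ and compute $\hat B_Q$ with $\sigma^2=3(\kappa^2+1)/m$. Let $U\subseteq\mathbb R^q$ be spanned by the leading $\lfloor q/2\rfloor$ eigenvectors of $\hat A(Q,\hat B_Q)$. Set $\hat BQv=\hat B_Qv$ for $v\perp U$, and replace $V$ by $QU$.

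4. *Debias.* Form $\hat b$ as in Section 2 and project it onto the Euclidean ball of radius $\kappa d^{-\alpha}$ about zero.

When $m=1$, replace Steps 1–3 by $\hat B=\hat B_I$ with $\sigma^2=\kappa^2+1$. The resulting vectors are the Fourier coefficients of $\hat\beta_1^{\rm poly}$. If any step is undefined, return zero.

### 3.1 Main Results

**Theorem 2.** *Assume (A5). The estimator $\hat\beta_1^{\rm poly}$ runs in polynomial time and uses no knowledge of $\Sigma$ or $\Gamma$ beyond $\kappa$. Over $\mathcal P$, with $\lambda$ the true eigenvalues of $\Gamma$,*

$$\mathrm{ISE}(\hat\beta_1^{\rm poly})=O_P\big(r_0+\rho^2\log^{14}n+G(\lambda)\log^2n\big).$$

*If $m\ge2$ and $\Gamma$ is known, subtracting $Q^\top\Gamma Q$ from $\hat A$ in Step 3 removes the last term.*

**Example 1** (Few principal components). Let $m\ge2$. If $\Gamma$ has bounded rank or exponentially decaying eigenvalues, then $G(\lambda)=O(\rho^2\sqrt{\log n})$. The minimax rate is then attained in polynomial time up to logarithms. This covers random intercepts, random slopes, and any fixed number of unknown factor curves.

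## 4 Computational Lower Bounds

Consider a $p'\times k'M$ matrix of independent fair bits whose columns are divided into $k'$ known groups of size $M$. Under the alternative, $s'$ rows and one column from each group are chosen uniformly at random, and the entries at their intersections are set to one.

### 4.1 Assumptions

**(C1)** Take any sequence of sizes tending to infinity in which $p'$ and $k'M$ are polynomially related and, for some fixed $\epsilon'>0$,
$$s'\le(p')^{1/2-\epsilon'},\qquad k'\le(k'M)^{1/2-\epsilon'}.$$
Then no randomized polynomial-time test has both error probabilities tending to zero.

**Remark.** This is the $k$-part bipartite planted clique conjecture of Brennan and Bresler (2020, Conjecture 2.3), weakened by the margin $\epsilon'$. It is unproved. Theorems 1 and 2 do not use it.

### 4.2 Main Results

**Theorem 3.** *Assume (A5), (C1) and $s^{2+\delta}\le p\le n^{1/\delta}$. Let $\lambda$ be admissible and $\epsilon>0$. No randomized polynomial-time estimator satisfies*

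$$\mathrm{ISE}(\hat\beta_1)=O_P\big(n^{-\epsilon}\{r_0+\rho^2+G(\lambda)\}\big)$$

*over $\mathcal P(\lambda)$. This holds even if $\lambda$ is known and the covariates, random effects and errors are Gaussian.*

**Example 2** (Sobolev random effects). Let $\nu\ge1/2$. If $\mathbb E\|\xi_i\|_\nu^2$ is bounded, then $\sum_{k>d}\lambda_k(\Gamma)=O(d^{-2\nu})$, so $\lambda_d(\Gamma)=O(d^{-2\nu-1})$. Conversely, for $\lambda_d=d^{-2\nu-1}$, the random effects in our lower bounds have bounded $\mathbb E\|\xi_i\|_\nu^2$. For this sequence and $m\ge2$,

$$G(\lambda)\asymp\min\Big\{(\rho^2/m)^{4\alpha/(4\alpha+1)},\ \rho\,(\rho/m)^{(4\nu+2)/(4\nu+3)}\Big\}.$$

Law and Ritov (2021) take $\nu=\alpha$. For fixed $m\ge2$, efficient computation then replaces $\rho^2$ by $\rho^{2-1/(4\alpha+3)}$.

**Example 3** (When the oracle rate is attainable). Let $\alpha=2$, let $m$ be fixed, and let $s\asymp n^a$, with $p$ as in Theorem 3. The oracle rate $n^{-4/5}$ is attainable below, and unattainable above, the following values of $a$. Impossibility in the last three rows assumes (C1).

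| Estimators | $m$ | Random effects | Threshold |
|---|---|---|---|
| All | any | any | $3/5$ |
| Polynomial time | $\ge2$ | bounded rank | $3/5$ |
| Polynomial time | $\ge2$ | $\lambda_d=d^{-5}$ (as smooth as $\beta$) | $61/105$ |
| Polynomial time | $\ge2$ | $\lambda_d=d^{-2}$ (Brownian decay) | $5/9$ |
| Polynomial time | $1$ | any | $11/20$ |

The usual debiasing condition corresponds to $a<1/2$.

**Remark.** Our estimators take $s$, $\alpha$ and $\kappa$ as known, and we have not optimized the logarithms. Theorem 3 determines the polynomial-time rate only up to subpolynomial factors. We do not treat time varying covariates or sup-norm loss.

---

# Supplement

## S1 Some Technical Lemmata

The definition of $K$ gives $K\le\min\{n^{1/(2\alpha)},\rho^{-1/\alpha},(nm)^{1/(2\alpha+1)}\}$. The frequencies $k\ge K$ contribute at most $\kappa^2K^{-2\alpha}\le C(r_0+\rho^2)$ to the ISE. After the two adjustments of Section 2, with $r_0$ keeping its original value,

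$$m\le K\le s\log p,\qquad K\rho\le n^{-c},\qquad K^2\le n^{1-c},\qquad K/(nm)\le r_0.\tag{6}$$

Our upper bounds involve only $G_K$, the maximum in (2) restricted to $d\le K$. If $m$ was lowered to $K$, then $G_K\le\rho^2$. If $s$ was raised, then $\rho\le2K/n$, and so
$$(\rho^2+G_K)\log^{14}n\le 2\rho^2(K/m)\log^{14}n=o(r_0).$$
It therefore suffices to prove the upper bounds for the adjusted values, under (6), with $G_K$ in place of $G$.

**Lemma S1.** *We have $\big\||\zeta_i|\big\|_{\psi_1}\le C\sqrt{K/m}$ and, for every $v$, $\big\|\mathbb E\{(v^\top\zeta_i)^2\mid x_i\}\big\|_{\psi_1}\le C|v|_N^2$.*

*Proof.* Let $\bar\xi_i=\int\xi_i\phi$. By Bessel's and Jensen's inequalities, $|\bar\xi_i|$ has $\psi_2$ norm at most $\kappa$. Given $(x_i,\xi_i)$, the vector $\zeta_i-\bar\xi_i$ is the centered average of the independent vectors $y_{ij}\phi(t_{ij})$. We have $\|y_{ij}\|_{\psi_2}\le C$ and $|\phi(t)|^2\le2K$. Symmetrization and the Khintchine–Kahane inequality give, for $r\ge2$,

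$$\big\||\zeta_i-\bar\xi_i|\big\|_{L^r}\le\frac{C\sqrt{rK}}m\Big\|\Big(\sum_jy_{ij}^2\Big)^{1/2}\Big\|_{L^r}\le Cr\sqrt{K/m}.$$

Since $m\le K$, the first claim follows. For the second,

$$\mathbb E\{(v^\top\zeta_i)^2\mid x_i\}\le v^\top\Gamma v+\frac1m\int_0^1\{(x_i^\top\beta(t))^2+2\kappa^2\}(v^\top\phi(t))^2\,dt.$$

The expression in braces has bounded $\psi_1$ norm uniformly in $t$. Apply Minkowski's inequality. ∎

**Lemma S2.** *With probability $1-o(1)$, we have $n^{-1}|X_J^\top Zv|\le C_0\sqrt\rho\,|v|_N$ for all $v$ and all $|J|\le s$.*

*Proof.* Fix an $s$-sparse unit vector $h$ and a vector $v$ with $|v|_N=1$, so that $|v|^2\le m$. The variables $T_i=(h^\top x_i)(v^\top\zeta_i)$ are independent and centered, with $\mathbb ET_i^2\le C$. As in Bercu and Touati (2008), the inequality $e^{z-z^2/2}\le1+z+z^2/2$ gives

$$\mathbb E\exp\Big\{\theta\sum_iT_i-\frac{\theta^2}2\sum_i(T_i^2+\mathbb ET_i^2)\Big\}\le1.\tag{7}$$

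Let $L=CK\log^2n$. By Lemma S1, the event $\mathcal E=\{\max_im|\zeta_i|^2\le L\}$ has probability $1-o(1)$. It does not depend on $h$ or $v$. On $\mathcal E$, $T_i^2$ equals $Y_i=(h^\top x_i)^2\min\{(v^\top\zeta_i)^2,L\}$. By Lemma S1 and Cauchy–Schwarz, for integers $k\ge1$,

$$\mathbb EY_i^k\le L^{k-1}\mathbb E\big[(h^\top x_i)^{2k}\,\mathbb E\{(v^\top\zeta_i)^2\mid x_i\}\big]\le L^{k-1}C^kk!.$$

Hence $\mathbb Ee^{Y_i/(2CL)}\le1+1/L$, and $\sum_iY_i\le2C(n+Lu)$ with probability at least $1-e^{-u}$.

Take $u=Cs\log p$, for which $Lu\le n$ by (6), and use (7) with $\theta=\sqrt{u/n}$. This yields
$$P\Big(\mathcal E\cap\Big\{\sum_iT_i>C\sqrt{nu}\Big\}\Big)\le2e^{-u}.$$
A union bound over supports and $1/4$-nets for $h$ and $v$ involves at most $p^s9^{s+K}$ pairs. The supremum is at most twice the maximum over these pairs, and $K\le s\log p$. ∎

**Lemma S3.** *With probability $1-o(1)$, the following hold.*

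1. *For all $|J|\le5s$, the singular values of $X_J/\sqrt n$ lie in $[c,C]$.*
2. *$|Xh|\ge c\sqrt n|h|$ whenever $|h|_1\le5\sqrt s|h|$.*
3. *Program (3) is feasible and $\sum_iw_i^4\le Cn^{-3}$.*

*Moreover, $|Z^\top w|^2=O_P(K/(nm))$.*

*Proof.* Bernstein's inequality and a union bound over supports and nets prove the first claim for all $|J|\le s_1=\lfloor cn/\log p\rfloor$. For the second, split $h$ into blocks of size $s_1$ in decreasing order of magnitude. The Euclidean norms of all blocks but the first sum to at most $|h|_1/\sqrt{s_1}=o(|h|)$, so the triangle inequality applies.

For the third, $w^*=X\Sigma^{-1}e_1/n$ is feasible by Bernstein's inequality, and $\sum_i(w_i^*)^4\le Cn^{-3}$ by Chebyshev's inequality. Finally, $w$ depends only on $X$, so Lemma S1 gives

$$\mathbb E(|Z^\top w|^2\mid X)=\sum_iw_i^2\,\mathbb E(|\zeta_i|^2\mid x_i)\le\Big\{\sum_iw_i^4\sum_i\mathbb E(|\zeta_i|^4\mid x_i)\Big\}^{1/2}=O_P\Big(\frac K{nm}\Big).\qquad∎$$

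In the proofs of upper bounds we now work on the events of Lemmas S2 and S3. Lemmas S4 and S5 are deterministic on these events, so they apply to data-dependent directions.

**Lemma S4.** *If $\sigma\ge|v|_N$, then $h=\hat a(v)-Bv$ satisfies $|h|\le C_1\eta$ and $|h|_1\le5C_1\sqrt s\,\eta$.*

*Proof.* The $s$ largest entries of $z=X^\top Zv/n$ have Euclidean norm at most $\eta$, and the others have magnitude at most $\eta/\sqrt s$. Hence $z^\top h\le\eta|h|+\eta|h|_1/\sqrt s$. Optimality of the lasso gives

$$\frac{|Xh|^2}{2n}\le z^\top h+\frac{2\eta}{\sqrt s}\big(2\sqrt s|h|-|h|_1\big)\le5\eta|h|-\frac\eta{\sqrt s}|h|_1.$$

Thus $|h|_1\le5\sqrt s|h|$, and Lemma S3 gives $c|h|^2\le5\eta|h|$. ∎

## S2 Proofs for Section 2

*Proof of Theorem 1, part 1.* Since $\|N\|\le\kappa^2+1$, Lemma S2 bounds the objective at $B$, and hence at $\hat B$, by $Cn\sqrt\rho$. Let $J$ be the union of their row supports. Then $\|X_J^\top X_J(B-\hat B)_J\|\le Cn\sqrt\rho$, so $\|B-\hat B\|^2\le C\rho$ by Lemma S3. Also $|\gamma_J|^2\le C\rho$. By (4),
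$$|\hat b-B^\top e_1|^2=O_P(K/(nm)+\rho^2).$$
Adding the truncation error proves the claim. ∎

*Proof of Theorem 1, part 2.* We bound each of the three terms separately, with standard Gaussian errors throughout.

First take $x_i\sim N(0,I)$, $\xi_i=0$, and $\beta_l=0$ for $l>1$. Let $\beta_1=cd^{-\alpha-1/2}\sum_{k\le d}\pm\phi_k$ with $d\asymp(nm)^{1/(2\alpha+1)}$. The pairwise Kullback–Leibler divergences are at most $2c^2nmd^{-2\alpha}\asymp c^2d$. The Varshamov–Gilbert bound and Fano's inequality (Tsybakov, 2009, Chapter 2) give the term $(nm)^{-2\alpha/(2\alpha+1)}$.

For the other terms, let $\beta$ be constant and let $\xi_i$ be a standard Gaussian intercept. The covariates and the individual means are then sufficient, and $\bar y_i=x_i^\top\beta+N(0,1+1/m)$. Comparing $\beta_1=\pm c/\sqrt n$ gives the term $n^{-1}$.

For $\rho^2$ we adapt the mixture argument of Ren et al. (2015) and Cai and Guo (2017). Let $s'=s-1$ and $a^2=c\log(p)/n$. Draw $u\in\{0,1\}^{p-1}$ uniformly among vectors with $s'$ ones. Write $x_{-1}$ for the last $p-1$ covariates. Let $x$ be centered Gaussian with identity covariance except that $\mathrm{Cov}(x_{-1},x_1)=\pm au$, and set
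$$\beta=a(\mp as',u^\top)^\top.$$
Since $a^2s'\to0$, these distributions belong to $\mathcal P(\lambda)$.

The variables $x_1$ and $\bar y$ are independent, and their law depends on neither $u$ nor the sign. After standardizing $\bar y$, their cross-covariance with $x_{-1}$ is $uz^\top$, where $z\in\mathbb R^2$ does not depend on $u$ and $|z|^2\le2a^2$. Let $P_0$ have the same marginals but zero cross-covariance. For either sign, Gaussian integration shows that the likelihood ratios of the sample satisfy

$$\mathbb E_0L_uL_{u'}=(1-|z|^2u^\top u')^{-n}\le p^{4c\,u^\top u'}.$$

For independent $u,u'$ the overlap is hypergeometric. Comparison with the binomial bounds the average of the right side by $\exp\{s^2p^{4c}/(p-1)\}$, which tends to one for small $c$. Both mixtures thus converge to $P_0$ in total variation. Their values of $\beta_1$ differ by $2a^2s'\ge c\rho$, which proves the claim. ∎

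## S3 Proofs for Section 3

**Lemma S5.** *Let $Q$ have $q$ orthonormal columns and let $\sigma^2\ge\|Q^\top NQ\|$. Then $\Delta=BQ-\hat B_Q$ has at most $5s$ nonzero rows, and*
$$\|\Delta\|_F^2\le Cq\eta^2,\qquad\|\Delta\|^2\le C\sqrt q\,\eta^2.$$

*Proof.* We write $B,Z$ for $BQ,ZQ$ and identify directions with vectors in $\mathbb R^q$. By Lemma S2, $\|X_J^\top Z\|\le2n\eta$ for $|J|\le4s$.

By Lemma S4, the indicator of $S$ is feasible in (5). Any selected set $T=\mathrm{Sel}(\mathcal V)$ has at most $2s$ elements. Since $1-\pi_l>1/2$ outside $T$,

$$|B_{T^c}v|\le|\hat a(v)_{T^c}|+C_1\eta\le3C_1\eta\qquad(v\in\mathcal V).\tag{8}$$

Put $J=S\setminus S_1$ and $B_\circ=B_{J\setminus S_2}$, the matrix of rows missed by both selections. Summing the square of (8) over the coordinate directions gives $\|B_J\|_F\le C\sqrt q\,\eta$. We have

$$R_J=HB_J+E,\qquad H=n^{-1}X_J^\top(I-\Pi)X_J,\qquad E=n^{-1}X_J^\top(I-\Pi)Z.$$

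The matrix $H$ is a Schur complement, so its eigenvalues lie in $[c,C]$ by Lemma S3. Since $\|\Pi Z\|\le C\|X_{S_1}^\top Z\|/\sqrt n$, we also have $\|E\|\le C\eta$. Therefore $\|R_J\|_F\le C\sqrt q\,\eta$.

Applied to the second selection, (8) gives $|B_\circ R_l|\le C\eta|R_l|$ for every $l$. Hence $\|B_\circ R_J^\top\|_F\le C\sqrt q\,\eta^2$. As $B_\circ B_\circ^\top$ is a submatrix of $B_\circ B_J^\top$,

$$\|B_\circ\|^2\le\|B_\circ B_J^\top\|=\|B_\circ(R_J-E)^\top H^{-1}\|\le C\sqrt q\,\eta^2+C\eta\|B_\circ\|.$$

It follows that $\|B_\circ\|^2\le C\sqrt q\,\eta^2$. Finally, for $T=S_1\cup S_2$,
$$(\hat B_Q-B)_T=(X_T^\top X_T)^{-1}X_T^\top(X_{J\setminus S_2}B_\circ+Z).$$
Thus $|\Delta v|\le C(|B_\circ v|+\eta)$ for every unit vector $v$, which gives both bounds. ∎

**Lemma S6.** *Let $m\ge2$. Let $F$ and $D$ be fixed, with fewer than $K$ columns, and put $\Delta=BF-D$. Suppose that $\|F^\top NF\|\le C$ and $\|\Delta\|_F\le1$. Then*
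$$\mathbb E\big\|\hat A(F,D)-\Delta^\top\Sigma\Delta-F^\top\Gamma F\big\|\le C\sqrt{K/n}\,\log^2n.$$

*Proof.* Let $Y_i'$ and $Y_i''$ be the two residual vectors. Given $(x_i,\xi_i)$, they are independent with common mean $\Delta^\top x_i+F^\top\bar\xi_i$. Thus
$$\mathbb EY_i'Y_i''^\top=\Delta^\top\Sigma\Delta+F^\top\Gamma F.$$

Since $\|F\|^2\le Cm$, Lemma S1 gives $\big\||Y_i'|\big\|_{\psi_1}\le C\sqrt K$ and $\|\mathbb EY_i'Y_i'^\top\|\le C$, and likewise for $Y_i''$. Splitting according to whether $|Y_i''|\le C\sqrt K\log n$ gives the first bound below, and the $\psi_1$ bounds give the second:

$$\big\|\mathbb E|Y_i''|^2Y_i'Y_i'^\top\big\|\le CK\log^2n,\qquad\mathbb E\max_i|Y_i'|^2|Y_i''|^2\le CK^2\log^4n.$$

By Theorem I of Tropp (2016), independent centered matrices $T_i$ of dimension at most $n$ satisfy
$$\mathbb E\Big\|\sum_iT_i\Big\|\le C\sqrt{v_0\log n}+C\log n\,\big(\mathbb E\max_i\|T_i\|^2\big)^{1/2},$$
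where $v_0=\max\{\|\sum_i\mathbb ET_iT_i^\top\|,\|\sum_i\mathbb ET_i^\top T_i\|\}$. Apply this to the centered products in a fold of size $n'\asymp n/\log n$. The expected error is at most $C\{(K\log^3n/n')^{1/2}+K\log^3n/n'\}$, and (6) finishes the proof. ∎

*Proof of Theorem 2.* The algorithm solves polynomially many convex programs and eigenvalue problems of polynomial size.

Let $\epsilon_n=\sqrt{K/n}\,\log^5n=o(1)$. There are $O(\log^2n)$ calls to $\hat A$, each on a fold independent of its arguments. By Lemma S6 and Markov's inequality, with probability $1-O(1/\log n)$, every call that meets the hypotheses of that lemma has error at most $\epsilon_n$. For calls in Step 3 we apply this after multiplying both arguments by $\sqrt m$. We work on this event and verify the hypotheses as we go. Fix the block of dimension $d$, and first let $m\ge2$.

*Step 1.* Suppose $W\succeq N$, as holds initially. Then $F=W^{-1/2}$ satisfies $\|F^\top NF\|\le1$, and Lemma S4 gives $\|BF-D\|_F^2\le CK\rho=o(1)$. Consequently $\|\hat A-F\Gamma F\|\le1/4$, and the updated matrix satisfies
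$$N\preceq W_{\rm new}\preceq N+W/2.$$
By induction, the final matrix satisfies $N\preceq W\preceq2N+m^{-1}I\preceq3N$.

*Step 2.* Compression does not increase eigenvalues, so $\lambda_k(W)\le3(\lambda_k+1/m)$. By the $\ell_1$ bound in Lemma S4, the directions fitted in this step contribute at most
$$C\rho^2\sum_{k\le m}(\lambda_k+1/m)\le C\rho^2$$
to $|(B-\hat B)^\top\gamma|^2$. Since $\lambda_k\le\kappa^2/k$, every unit vector $v\in V$ has $|v|_N^2\le3(\kappa^2+1)/m$. This justifies the value of $\sigma$ in Step 3.

*Step 3.* Consider a round of dimension $q$, and put $\Delta=BQ-\hat B_Q$. By Lemma S5,

$$\|\Delta\|_F^2\le Cq\rho/m,\qquad\|\Delta\|^2\le C\sqrt q\,\rho/m.\tag{9}$$

In particular $m\|\Delta\|_F^2=o(1)$, so the rescaled arguments meet the hypotheses of Lemma S6. Hence $\|\hat A-A\|\le\epsilon_n/m$, where $A=\Delta^\top\Sigma\Delta+Q^\top\Gamma Q$.

Let $k=\lceil q/4\rceil$, so that $2k-1\le\lfloor q/2\rfloor+1$. For a unit vector $v\perp U$, Weyl's inequalities give

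$$\kappa^{-1}|\Delta v|^2\le v^\top Av\le\lambda_{2k-1}(A)+\frac{2\epsilon_n}m\le\lambda_k(\Delta^\top\Sigma\Delta)+\lambda_k+\frac{2\epsilon_n}m.\tag{10}$$

The first term on the right is at most $C\|\Delta\|_F^2/k\le C\rho/m$. Combining (10) with the second bound in (9),

$$\sup_{v\perp U,\ |v|=1}|\Delta v|^2\le C\Big[\frac{\rho+\epsilon_n}m+\min\Big\{\frac{\rho\sqrt k}m,\lambda_k\Big\}\Big].$$

As $\Delta$ has at most $5s$ nonzero rows, this round contributes at most $C\rho$ times the right side to $|(B-\hat B)^\top\gamma|^2$. The subspaces fixed in the $O(\log n)$ rounds are orthogonal, so

$$|(B-\hat B)^\top\gamma|^2\le C\log n\Big[\rho^2+\frac{\rho\epsilon_n}m+\max_{k\le d}\min\Big\{\frac{\rho^2\sqrt k}m,\rho\lambda_k\Big\}\Big].\tag{11}$$

For $m=1$, Lemma S5 bounds the left side of (11) directly by $C\rho^2\sqrt d$.

*Step 4.* The ball contains the true coefficients of the block. Projection therefore cannot increase the squared error, and it caps that error at $4\kappa^2d^{-2\alpha}$. Since $d^{-2\alpha}\le k^{-2\alpha}$ for $k\le d$, the cap allows us to replace the maximum in (11), or $\rho^2\sqrt d$ when $m=1$, by $G_K$. Summing (4) over the $O(\log n)$ blocks,

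$$\mathrm{ISE}\le\kappa^2K^{-2\alpha}+2|Z^\top w|^2+C\log^2n\,(\rho^2+\rho\epsilon_n/m+G_K).$$

Now use Lemma S3 and $\rho\epsilon_n\log^2(n)/m\le\rho^2\log^{14}n+K/(nm)$.

If $Q^\top\Gamma Q$ is subtracted from $\hat A$, then (10) holds with $A=\Delta^\top\Sigma\Delta$ and without the term $\lambda_k$. This proves the last assertion. ∎

## S4 Proofs for Section 4

*Proof of Theorem 3.* Suppose that such an estimator exists, with $\epsilon<1/2$ without loss of generality. Write $G=G(\lambda)$. The lower bound in Theorem 1 uses only Gaussian models, so it forces $G>n^{\epsilon/2}(r_0+\rho^2)$ for all large $n$. We construct a test that contradicts (C1).

*Step 1: sizes.* Let $d_*=(Gm/\rho^2)^2$. Any maximizer in (2) is at least $d_*$. Thus $G\le d_*^{-2\alpha}$, and every integer $d\le d_*$ satisfies

$$\rho^2\sqrt d/m\le G\le d^{-2\alpha},\qquad\text{and}\qquad G\le\rho\lambda_d\ \text{ if }m\ge2.\tag{12}$$

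The lower bound on $G$ gives

$$n^\epsilon\le d_*\le\min\{n^{1/(2\alpha)},\ \rho^{-1/\alpha},\ (nm)^{1/(2\alpha+1)}\}.\tag{13}$$

It also gives $m\le\sqrt{d_*}$ and $\rho^2=Gm/\sqrt{d_*}\ge n^{-5/4}$, so that $s\ge n^{1/3}$.

Let $M$ be the largest power of two not exceeding $\sqrt{d_*}$, and set $k=\lfloor M^{1-\epsilon}\rfloor$ and $d=kM$. Then $d\le d_*$ and
$$cn^{-\epsilon/4}\sqrt{d_*}\le k\le\sqrt d.$$
We use the planted problem with $p'=p-1$, $s'=s-1$ and $k'=2k+1$ groups, numbered $0,\dots,2k$. These sizes satisfy the conditions in (C1). Under the alternative we condition on the planted sets and let $u\in\{0,1\}^{p'}$ indicate the planted rows.

*Step 2: a Gaussian matrix.* Let $\mu=1/\log n$ and let $\varphi$ be the standard normal density. Replace each one by a draw from $N(\mu,1)$. Replace each zero by a draw from the density proportional to $\{2\varphi(z)-\varphi(z-\mu)\}_+$, using rejection sampling. The omitted negative part has mass at most $e^{-c/\mu^2}$. Up to $o(1)$ in total variation, the entries are therefore independent Gaussians with unit variance, with mean $\mu$ on the planted submatrix and zero elsewhere.

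Multiply each of the groups $1,\dots,2k$ on the right by an orthogonal Hadamard matrix, whose entries are $\pm M^{-1/2}$. From group $0$ keep one column. The test will try all $M$ choices, and we analyze the choice of the planted column. The result is a $p'\times(1+2d)$ matrix

$$Y=uv^\top+E,\qquad v=\mu\,(1,\sqrt k\,g^\top,\sqrt k\,\tilde g^\top)^\top,\qquad g,\tilde g\in\{\pm d^{-1/2}\}^d,$$

where $E$ has independent standard normal entries.

*Step 3: longitudinal data.* Fix a smooth function $\chi$ with compact support in $(0,1)$ and $\int\chi^2=1$. Let $q_*=\sup\chi^2\ge1$ and $\chi_l(t)=\sqrt d\,\chi(dt-l+1)$ for $l\le d$. These functions are orthonormal with disjoint supports, and

$$\Big\|\sum_lz_l\chi_l\Big\|_\alpha\le Cd^\alpha|z|.\tag{14}$$

This follows by differentiation for integer $\alpha$, and by Hölder's inequality on the Fourier coefficients otherwise. Define the known numbers

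$$a=\frac\mu{\sqrt{2q_*n}},\qquad b=a\sqrt k,\qquad\theta=\frac b{\sqrt m\,(1+b^2q_*s')},\qquad\tau=\frac{\theta bs'}{\sqrt m}.$$

Draw uniform times $t_{ij}$, and let $\Psi_i$ be the $m\times d$ matrix with entries $\chi_l(t_{ij})$. Set

$$V_i=I+\tau\Psi_i\Psi_i^\top\quad(m\ge2),\qquad V_i=1+\tau\|\Psi_i\|_F^2/d\quad(m=1).$$

Each row of $\Psi_i$ has at most one nonzero entry, so $\Psi_i^\top\Psi_i$ is diagonal. The matrix $\Lambda_i=m^{-1}\Psi_i^\top V_i^{-1}\Psi_i$ is then diagonal too; for $m\ge2$ it equals $m^{-1}(I+\tau\Psi_i^\top\Psi_i)^{-1}\Psi_i^\top\Psi_i$. Since $V_i\succeq I$, we have $\mathbb E\Lambda_i\preceq I$, and $q_i=\operatorname{tr}(\Lambda_i)/d$ is at most $q_*$.

Given the times, draw independently $y_i\sim N(0,V_i)$, $x_{i1}\sim N(0,1)$ and $z_i\sim N(0,I_d)$. Put

$$h_i=\big(x_{i1},\ m^{-1/2}y_i^\top V_i^{-1}\Psi_i,\ \sqrt{q_*-q_i}\,z_i^\top\big)^\top,$$

and let $H$ have rows $h_i^\top/\sqrt{2q_*n}$. Given the times, $h_i$ is centered Gaussian with covariance of trace $1+dq_*$, so $\mathbb E|h_i|^4\le Cd^2$. Also $\mathbb Eh_ih_i^\top\preceq q_*I$. Therefore
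$$\|\mathbb EH^\top H\|\le1/2,\qquad\mathbb E\|H^\top H-\mathbb EH^\top H\|_F^2\le Cd^2/n\to0,$$
and $\|H\|\le1$ with probability $1-o(1)$. If this fails, abandon the trial. Otherwise define the remaining covariates by

$$X_{-1}=HY^\top+(I-HH^\top)^{1/2}E',$$

with $E'$ a new standard Gaussian matrix. Given all the variables used to build $H$, the matrix $HE^\top+(I-HH^\top)^{1/2}E'$ is standard Gaussian. Up to $o(1)$ in total variation, the individuals are therefore independent and

$$x_{i,-1}=(ax_{i1}+b\ell_i)u+\tilde z_i,\qquad\ell_i=m^{-1/2}g^\top\Psi_i^\top V_i^{-1}y_i+\sqrt{q_*-q_i}\,\tilde g^\top z_i,$$

where $\tilde z_i\sim N(0,I)$ is independent of everything else.

*Step 4: the data follow model (1).* The entries of $g$ have equal magnitude and $\Lambda_i$ is diagonal, so $g^\top\Lambda_ig=q_i$. Given the times, $(y_i,\ell_i)$ is thus Gaussian and independent of $x_{i1}$, with
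$$\mathrm{Var}(\ell_i)=q_*,\qquad\mathrm{Cov}(y_i,\ell_i)=m^{-1/2}\Psi_ig.$$
The variance does not depend on the times. Hence $x_i$ is Gaussian and independent of the times, as (A1) requires.

The vector $x_{i,-1}-ax_{i1}u$ has covariance $I+b^2q_*uu^\top$. Regressing $y_i$ on it shows that, given $x_i$ and the times, $y_i$ is Gaussian with means $x_i^\top\beta(t_{ij})$ and covariance $V_i-\tau\Psi_igg^\top\Psi_i^\top$, where

$$\beta(t)=\theta\Big(\sum_lg_l\chi_l(t)\Big)(-as',u^\top)^\top.$$

For $m=1$ this covariance equals one, and we take $\xi_i=0$. For $m\ge2$ it equals $I+\tau\Psi_i(I-gg^\top)\Psi_i^\top$. This is the covariance produced by standard normal errors and the independent random effect

$$\xi_i=\sqrt\tau\sum_l\vartheta_{il}\chi_l,\qquad\vartheta_i\sim N(0,I-gg^\top).$$

*Step 5: the model belongs to $\mathcal P(\lambda)$.* By (13), $a^2s'\le b^2s'\le\mu^2\rho\sqrt d\to0$. It follows that $\|\Sigma-I\|\to0$ and $\sup_t|\beta(t)|\to0$. Next,

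$$\int_0^1\beta_1^2=(as'\theta)^2\asymp\frac{\mu^4\rho^2k}{m\log^2p}.\tag{15}$$

By (12)–(14),
$$\|\beta_1\|_\alpha^2\le C\mu^4Gd^{2\alpha}\to0,\qquad\max_{l>1}\|\beta_l\|_\alpha^2\le C\mu^2\frac{d^{2\alpha+1}}{nm}\to0.$$

For $m\ge2$, the operator $\Gamma$ has $d-1$ nonzero eigenvalues, each equal to $\tau$, and (12) gives
$$\tau\le\mu^2\rho\sqrt d/m\le\mu^2\lambda_d.$$
Finally, $\mathrm{Var}\,\xi_i(t)\le q_*d\tau\le q_*\kappa^2\mu^2\to0$. This verifies all the conditions. For Example 2, note also that (14), with $\nu$ in place of $\alpha$, gives $\mathbb E\|\xi_i\|_\nu^2=O(\mu^2\lambda_dd^{2\nu+1})$.

*Step 6: the test.* By (15) and Step 1, $\int\beta_1^2\ge cn^{-\epsilon/4}G/\log^6n$. The assumed estimator has ISE of order $O_P(n^{-\epsilon}G)$, which is $o_P(\int\beta_1^2)$. The vector with entries
$$\hat g_l=-\langle\hat\beta_1,\chi_l\rangle/(as'\theta)$$
therefore satisfies $|\hat g-g|=o_P(1)$.

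Invert the Hadamard rotations on $\sqrt k\,\hat g$. The result is within squared distance $o_P(k)$ of the indicator of the planted columns in groups $1,\dots,k$. In each group choose the column with the largest entry. Every wrong choice contributes at least $1/2$ to the squared distance, so all but $o_P(k)$ choices are correct.

Reject the null if, in any of the $M$ trials, at least $s'$ rows of the original matrix each have at least $3k/4$ ones in the chosen columns. Under the alternative, the planted rows cause rejection with probability tending to one. Under the null, Hoeffding's inequality and a union bound over all choices of rows and columns bound the rejection probability by
$$M^kp^{s'}e^{-ks'/8}.$$
This tends to zero because $k$ and $s'$ grow as powers of $n$, while $\log M$ and $\log p$ are $O(\log n)$. The test runs in polynomial time, contradicting (C1). ∎
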